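# Minimax Regret for Online Learning of Delayed Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who is learning which products to display often knows at once that a customer has ignored the display, but learns much later, or never, what an interested customer chose. We determine the minimax regret of this problem, up to logarithmic factors, in the delayed multinomial logit (MNL) model of Bekci [2024]. The result covers every horizon $T$, number of products $N$, capacity $K\le N/4$, delay distribution and censoring threshold. It is attained by a polynomial-time algorithm that does not know the delay distribution. For a constant delay $d$ and $T\ge\max\{N,d\}$, the minimax regret is

$$\tilde\Theta\Big(\sqrt{NT}+d^{2/3}+\min\big\{d,\ (NK)^{3/7}d^{4/7},\ K\sqrt{Nd}\big\}\Big),$$

where the previous bound was $\tilde O(\sqrt{NT}+K\sqrt T+Kd)$. The price of delay is therefore sublinear. Our bounds also correct the dependence on censoring in the earlier upper and lower bounds.

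## 1 Introduction

Online retailers and advertisers repeatedly choose a small set of alternatives to show to a customer. The MNL model describes how these alternatives compete, and for new products its parameters must be learned from the customers' responses.

The responses arrive at two speeds. A rejection of the display is visible immediately. The decision of a customer who browses may take days, and it may be discarded if it misses a deadline. Bekci [2024] formalized this situation and proposed the DEMBA algorithm. For a deadline $\mu$, the main theorem of that paper states a regret bound of $\tilde O(\sqrt{NT}+K\sqrt T+K\mu)$. Without a deadline, $\mu$ is replaced by the mean delay, which must be known.

DEMBA estimates preferences by counting delayed reports. However, the rejection rate reveals the total attraction of an assortment, so a seller who varies the assortment can learn while waiting. We determine how much this information is worth.

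**Contributions.**

- We give a polynomial-time algorithm (Theorem 5.1) and a lower bound (Theorem 5.2) that match up to logarithmic factors, separately for each delay distribution.
- Without a deadline, we remove the term $K\sqrt T$ and replace $K$ times the mean delay by the optimal, sublinear function of the median delay (Theorem 6.1).
- We treat the exact setting of the earlier main theorem, in which the benchmark depends on an unknown reporting probability (Theorem 5.3). Under heavy censoring, we show that no policy achieves the bound stated there (Remark 5.4).

**Organization.** Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the algorithm and Section 5 its guarantees. Section 6 treats delays without a threshold, and Section 7 concludes. The appendices contain the full proofs.

## 2 Related Work

In stochastic bandits, delay usually has an additive cost [Joulani et al., 2013]. Lancewicki et al. [2021] showed that successive elimination pays only a quantile of the delay. Schlisselberg et al. [2026] obtained a dimension-free additive term for linear bandits. Censored reports were studied by Vernade et al. [2017]. In these models nothing is learned before the first report, so a constant delay $d\le T$ costs $\Omega(d)$. We also use elimination, but our delay term is smaller than this.

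Immediate signals that accompany delayed rewards were studied by Vernade et al. [2020] and Esposito et al. [2023]. There, the signal is a state that determines the reward distribution. Our signal is one bit about a sum of parameters. Recovering individual parameters from sums by sign designs is an idea we take from top-$k$ bandits [Rejwan and Mansour, 2020]. Cesa-Bianchi and Papini [2026] combine a sum with the identity of a winner, in an adversarial model without delay. Our exponent $2/3$ arises as in partial monitoring [Bartók et al., 2014]: some comparisons between good actions require playing bad ones.

Without delay, the MNL bandit has regret $\tilde\Theta(\sqrt{NT})$ [Agrawal et al., 2019, Chen and Wang, 2018]. We use the epochs of the first paper and the averaging argument of the second. We also use the linearization of MNL revenue [Rusmevichientong et al., 2010], systematic sampling [Madow, 1949], and a design argument in the style of Kiefer and Wolfowitz [1960]. Our time limits follow the classical rent-or-buy rule.

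The closest work is Bekci [2024]. We know of no later improvement for its model.

## 3 Problem Setup

There are $N$ products, with known revenues $r_i\in[0,1]$ and unknown attraction parameters $v_i\in[0,1]$. In round $t\le T$ the seller offers $S_t\subseteq[N]$ with $|S_t|\le K\le N$. The customer rejects the display ($a_t=0$), browses without buying ($a_t=0d$), or browses and buys a product $i\in S_t$. These outcomes have probabilities proportional to $1$, $u$ and $v_i$, where $u=v_{0d}\in[0,1]$ is unknown.

At the end of the round, the seller knows whether $a_t=0$. If $a_t\ne0$ and $d_t\le\mu$, the *report* $(t,a_t)$ arrives at the end of round $t+d_t$. The delays $d_t\in\{0,1,\dots,\infty\}$ are i.i.d. and independent of the customers' decisions. The threshold $\mu$ may be infinite. We define

$$F(t)=\mathbb P(d_1\le\min\{t,\mu\}),\qquad G(t)=tF(t),\qquad \tau(g)=\inf\{t\in\mathbb N:G(t)\ge g\}.$$

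Since $F$ is nondecreasing, $\tau(ag)\le\lceil a\rceil\tau(g)$. For finite $\mu$, we write $\psi=F(\mu)$.

For $\theta\in(0,1]$, the revenue and regret are

$$R_\theta(S)=\frac{\sum_{i\in S}r_i\theta v_i}{1+\theta u+\sum_{i\in S}\theta v_i},\qquad \mathrm{Reg}_\theta(T)=\mathbb E\sum_{t=1}^T\big(R_\theta^*-R_\theta(S_t)\big),$$

where $R^*_\theta=\max_{|S|\le K}R_\theta(S)$. The case $\theta=1$ is the actual expected revenue. The case $\theta=\psi$ is the censored benchmark of Bekci [2024]. The seller knows $\theta$, except in Theorem 5.3. We usually drop the subscript and put

$$B=1/\theta,\qquad b=\min\{K,B\},\qquad k=K/b,\qquad \lambda=b/B,\qquad L=1+\log(NT).$$

Thus $R^*\le\lambda=\min\{1,K\theta\}$. For $\theta=1$ we have $B=b=\lambda=1$ and $k=K$.

We identify sets with their indicator vectors and define, for $x\in[0,1]^N$,

$$V(x)=\sum_{i=1}^N v_ix_i,\quad W(x)=1+u+V(x),\quad D(x)=B+u+V(x),\quad R(x)=\frac{\sum_{i=1}^N r_iv_ix_i}{D(x)}.$$

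When convenient, we regard $0d$ as a member of every assortment, with $x_{0d}=1$ and $r_{0d}=0$. We write $[N]_+=[N]\cup\{0d\}$.

The letters $C,c$ denote positive absolute constants. *With high probability* (w.h.p.) means with failure probability at most $e^{-aL}$, where the constant $a$ can be made as large as needed by enlarging the other constants. This absorbs union bounds over polynomially many events in $NT$.

## 4 The Listen-or-Probe (LOP) Algorithm

LOP eliminates fractional assortments in stages. In each stage it first *listens* for reports while offering nearly optimal assortments. If this takes too long, it *probes*, which means that it runs an experiment using only rejections.

**Listening.** The routine $\mathrm{LISTEN}(\pi,g,t_0)$ offers an independent draw from a distribution $\pi$ in each round. After $n$ rounds, let $Q$ be the number of these rounds in which the customer browsed, and let $Z$ be the number of those reported so far. The call *succeeds* as soon as

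$$n(Z+L)\ge g(Q+L).$$

It *times out* if this has not happened within $\lceil t_0\rceil$ rounds. For a function $f(S,a)\in[0,1]$ fixed before the call, we estimate its mean $\bar f$ by

$$\hat f=\frac1n\Big(\sum_{t:\,a_t=0}f(S_t,0)+\frac QZ\sum_{t\text{ reported}}f(S_t,a_t)\Big).$$

The second term is zero if $Z=0$. Let $\hat v_i$ be the ratio of the estimates of $\mathbb P(a=i)$ and $\mathbb P(i\in S,\,a=0)$, clipped to $[0,1]$. It is zero if the denominator vanishes.

**Lemma 4.1** *For $g\ge1$, the following hold w.h.p.*

1. *The call lasts at most $C\tau(g)$ rounds.*
2. *On success, $|\hat f-\bar f|\le C\big(\sqrt{\bar fL/g}+L/g\big)$.*
3. *Suppose $W(S)\le\bar W$ on the support of $\pi$. On success, each $i\in[N]_+$ with $x_i=\pi(i\in S)>0$ satisfies $|\hat v_i-v_i|\le C(\sqrt{v_i\zeta_i}+\zeta_i)$, where $\zeta_i=\bar WL/(gx_i)$.*

The proof is in Appendix A.

**Active polytopes.** We append $K$ dummy products with $r_i=v_i=0$, which stand for empty slots. This at most doubles $N$, and we keep the same letter. Let $\mathcal P=\{x\in[0,1]^N:\sum_ix_i=K\}$.

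Set $c_0=2^{-13}$. An initialization (Appendix B.2) produces dyadic scales $\sigma_i\in[1/k,1]$ and estimates $\check v_i$ such that, with $\sigma_{0d}=1$,

$$v_i\le\sigma_i\le4v_i+2/k\quad(i\in[N]),\qquad|\check v_i-v_i|\le c_0\sigma_i\quad(i\in[N]_+).\tag{1}$$

Let $\check D$ be $D$ computed from $\check v$, and let $\sigma(x)=\sum_{i\in[N]}\sigma_ix_i$. For $h\in\{\min\{2^j,k\}:j\ge0\}$, we start with

$$\mathcal A_1=\{x\in\mathcal P:\sigma(x)\le b\},\qquad\mathcal A_h=\{x\in\mathcal P:bh/2\le\sigma(x)\le bh\}\quad(h>1).$$

These polytopes cover $\mathcal P$. Given an estimate $z\in[0,1]$ of $R^*$, put $\rho_i=r_i-z$ and $\Lambda(x)=\sum_{i\in[N]_+}\rho_iv_ix_i$. Then

$$R(x)=z+\frac{\Lambda(x)-Bz}{D(x)}.$$

Each stage computes an affine estimate $\hat\Lambda_h$ of $\Lambda$ on each $\mathcal A_h$.

**Probing.** We use three probes, defined fully in Appendix B.

- The *group probe* estimates every $v_i$ by offering assortments of small total attraction. These assortments are informative but may earn little.
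- The *exchange probe* perturbs a central point of $\mathcal A_h$. It stays nearly optimal, but identifies the $v_i$ only up to a common shift.
- The *calibration probe* estimates three numbers that the exchange probe leaves undetermined.

Below, $C_1$ is a large absolute constant. Roundings and centers are defined in Lemmas B.1 and B.2.

**Algorithm 1** Listen-or-Probe (LOP)

Initialize $\sigma$, $\check v$ and the polytopes $\mathcal A_h$, and set $z=0$. For $\epsilon=1,\frac12,\frac14,\dots$, until round $T$:

1. For each nonempty $\mathcal A_h$, compute $\hat\Lambda_h$ as follows.
   - If $\epsilon h\ge1$, substitute $\check v$ into $\Lambda$ and move to the next $h$.
   - Let $x^\circ$ be a center of $\mathcal A_h$ and $\pi$ the law of its rounding. Put $t_{\rm grp}=NkL/(h^2\epsilon^3)$ and $t_{\rm ex}=NKbhL/\epsilon^2$.
   - Call $\mathrm{LISTEN}\big(\pi,\,C_1NL/(h\epsilon^2),\,\min\{t_{\rm grp},t_{\rm ex}\}\big)$. On success, substitute $\hat v$ into $\Lambda$.
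   - On a timeout with $t_{\rm grp}\le t_{\rm ex}$, run the group probe and substitute its estimates into $\Lambda$.
   - On a timeout with $t_{\rm grp}>t_{\rm ex}$, run the exchange probe. Then call $\mathrm{LISTEN}(\pi,C_1L/\epsilon^2,L/\epsilon^3)$, and run the calibration probe if this call times out. Form $\hat\Lambda_h$ by (14).
2. Put $\hat R_h(x)=z+(\hat\Lambda_h(x)-Bz)/\check D(x)$ and $z'=\max_h\max_{x\in\mathcal A_h}\hat R_h(x)$.
3. Add the constraint $\hat R_h(x)\ge z'-\lambda\epsilon/4$ to each $\mathcal A_h$. Replace $z$ by $z'$ clipped to $[0,1]$.

**Computational complexity.** Each listening call in Step 1 lasts at least $\epsilon^{-2}$ rounds, so there are $O(L)$ stages. Each stage adds one linear constraint to each of $O(\log 2K)$ polytopes. Step 2 solves linear-fractional programs, and a center requires one concave maximization to additive accuracy 1. The running time is therefore polynomial in $N$ and $T$.

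## 5 Regret Analysis

With the convention $1/0=\infty$, define

$$\alpha(t)=\max_{1\le h\le k}\min\left\{\frac1h,\ \sqrt{\frac N{hG(t)}},\ \sqrt{\frac{NKbh}t},\ \Big(\frac{Nk}{h^2t}\Big)^{1/3}\right\},\qquad\beta(t)=\min\{t^{-1/3},G(t)^{-1/2}\},$$

$$\mathcal R(T)=\lambda\max_{t\in[T]}\ t\,\big(\alpha(t)+\beta(t)\big).$$

Our main result is that $\mathcal R(T)$ is the minimax rate.

**Theorem 5.1** *For all $N,K,T,\theta,\mu$, every delay distribution and every instance, LOP satisfies*

$$\mathrm{Reg}_\theta(T)\le CL^3\,\mathcal R(T).$$

*Moreover, for every integer $d\ge0$ with $q=F(d)>0$,*

$$\mathrm{Reg}_\theta(T)\le C\lambda\Big(\sqrt{NTL/q}+(d+NL/q)\log2K\Big).\tag{2}$$

*Sketch of the proof.* At stage $\epsilon$, every active point is $\lambda\epsilon$-optimal, so a listening round costs $O(\lambda\epsilon)$. Each probe costs at most a constant times $\lambda\epsilon$ times the length of the call that timed out before it. It remains to bound these lengths. Lemma 4.1 and the time limits do so, and give the terms of $\alpha$ and $\beta$. The full proof is in Appendix B. $\square$

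**Theorem 5.2** *Let $K\le N/4$, and fix $T,\theta,\mu$ and the delay distribution. Every policy, even one that knows this distribution, has $\mathrm{Reg}_\theta(T)\ge c\,\mathcal R(T)$ on some instance.*

The proof is in Appendix C.

The rate has a closed form. We have $\epsilon\le\alpha(t)$ exactly when

$$\max\Big\{1,\frac{\epsilon^2t}{NKb}\Big\}\le\min\Big\{k,\ \frac1\epsilon,\ \frac N{G(t)\epsilon^2},\ \sqrt{\frac{Nk}{t\epsilon^3}}\Big\}.$$

For $\theta=1$, comparing each term on the left with each term on the right gives

$$\alpha(t)=\min\left\{1,\ \sqrt{\frac N{G(t)}},\ \Big(\frac{KN^2}{tG(t)}\Big)^{1/4},\ K\sqrt{\frac Nt},\ \Big(\frac{NK}t\Big)^{3/7}\right\}.\tag{3}$$

The remaining condition, $\epsilon^3\le NK/t$, follows from the first and last terms.

In the setting of Bekci [2024, Theorem 5.1], the threshold is known but the benchmark parameter $\theta=\psi$ is not. We cover this case in Appendix D.

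**Theorem 5.3** *Let $\mu<\infty$, $\psi>0$ and $\lambda=\min\{1,K\psi\}$. There is a polynomial-time policy that knows $\mu$, but neither $\psi$ nor the delay distribution, and satisfies*

$$\mathrm{Reg}_\psi(T)\le C\lambda\Big(\sqrt{NTL/\psi}+(\mu+NL/\psi)\,L\log2K\Big).$$

**Remark 5.4** The bound stated by Bekci [2024, Theorem 5.1] is $O\big(\sqrt{NTL}+K\sqrt{TL}+K(\mu+L)L\big)$ for every $\psi$. When $\psi$ is bounded away from zero, Theorem 5.3 removes $K\sqrt{TL}$ and replaces $K\mu$ by $\mu\log2K$, at the cost of an additive $NL^2\log 2K$.

For small $\psi$, the earlier bound cannot hold. Let $\theta=\psi\ge K^{-2}$ and $T\ge N\psi^{-3}$. Taking $h=1$ and using $G(T)\le\psi T$ gives

$$\mathcal R(T)\ge\lambda\sqrt{NT/\psi}.$$

So the leading term of Theorem 5.3 is tight here up to $\sqrt L$. Now take $\mu=1$, $\psi=1/K$, $N=K^2$ and $T=K^5$. Theorem 5.2 forces regret $\Omega(K^4)$, while the earlier bound is $O(K^{7/2}\sqrt{\log K})$. The earlier proof takes the mean time between rejections to be $1+\psi u+\psi V(S)$, whereas it is $1+u+V(S)$.

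**Remark 5.5** Let $\theta=1$, and suppose that each report arrives immediately with probability $\psi$ and is otherwise censored. By (3),

$$\mathcal R(T)=\min\Big\{T,\sqrt{NT/\psi},\,(K/\psi)^{1/4}\sqrt{NT},\,K\sqrt{NT},\,(NK)^{3/7}T^{4/7}\Big\}+\min\Big\{T^{2/3},\sqrt{T/\psi}\Big\}.$$

For $\psi\ge1/K$, this has the order $\min\{T,\sqrt{NT/\psi}\}$ of the lower bound stated by Bekci [2024, Theorem 5.2]. That lower bound fails as $\psi\to0$, because $\mathcal R(T)\le2(NK)^{1/3}T^{2/3}$ for every $\theta$ and every delay distribution.

## 6 Non-Thresholded Setting: The Price of Delay

We now take $\mu=\infty$ and $\theta=1$, and define

$$\mathrm{Price}(d)=d^{2/3}+\min\big\{d,\ (NK)^{3/7}d^{4/7},\ K\sqrt{Nd}\big\}.$$

**Theorem 6.1** *If $\mathbb P(d_1\le d)\ge1/2$, then LOP, without knowing $d$, satisfies*

$$\mathrm{Reg}_1(T)\le CL^3\big(\sqrt{NT}+\mathrm{Price}(d)\big).$$

*Conversely, suppose all delays equal $d$, $K\le N/4$ and $T\ge\max\{N,d\}$. Then every policy has regret at least $c\big(\sqrt{NT}+\mathrm{Price}(d)\big)$ on some instance.*

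*Proof.* For $t<d$, (3) gives $t(\alpha(t)+\beta(t))\le\mathrm{Price}(d)$. For $t\ge d$ we have $G(t)\ge t/2$, so $t(\alpha(t)+\beta(t))\le2\sqrt{2Nt}$. Theorem 5.1 gives the upper bound.

For constant delays, $G(T)=T$, and hence $T\alpha(T)=\sqrt{NT}$. If $d\ge2$, then $G(d-1)=0$, so $\mathcal R(T)\ge\mathrm{Price}(d-1)\ge\mathrm{Price}(d)/2$. If $d\le1$, then $\mathrm{Price}(d)\le2\sqrt{NT}$. Theorem 5.2 gives the lower bound. $\square$

**Remark 6.2** The minimum in $\mathrm{Price}(d)$ changes form at $d=NK$ and at $d=NK^8$. For fixed $K$, delays as long as $\min\{T,(NT)^{3/4}\}$ leave the rate $\tilde O(\sqrt{NT})$ unchanged. A bound linear in the delay guarantees this only up to about $\sqrt{NT}$. The theorem also applies when the mean delay is infinite.

## 7 Conclusion

We determined the minimax regret of learning from delayed and censored MNL choices up to logarithmic factors. Immediate rejections make the price of delay sublinear, and an efficient algorithm attains the optimal price without knowing the delay distribution.

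Three questions remain open. The first is the logarithmic gap. The second is the rate for $K>N/4$, where we prove only upper bounds. The third is the exact rate for the censored benchmark when $\psi$ is unknown, outside the range covered by Remark 5.4.

## A Proof of Lemma 4.1

Extend the rounds of the call to an infinite i.i.d. sequence, and let $p=\mathbb P(a\ne0)$.

*Part 1.* Let $t=\tau(C'g)$, which we may assume finite, and let $q=F(t)$. After $n=2t$ rounds, $Z$ dominates a $\mathrm{Bin}(t,pq)$ variable. Chernoff bounds give, w.h.p.,

$$Q+L\le C(tp+L),\qquad Z+L\ge c(tpq+L)\ge cq(tp+L).$$

Thus $n(Z+L)/(Q+L)\ge c\,tq\ge g$ for a large constant $C'$. Finally, $2t\le2\lceil C'\rceil\tau(g)$.

*Part 2.* On success we have $n\ge g$, because $Z\le Q$. Split $f$ into its parts on $\{a=0\}$ and $\{a\ne0\}$. Bernstein's inequality and a union bound over $n\le T$ handle the first part.

For the second part, assume $p>0$ and put $\phi=\bar f/p\le1$. Fix $n$, and condition on the delays and on which customers browse. The $Z$ reported values of $f$ are then i.i.d. with mean $\phi$. Let $\hat\phi$ be their average. W.h.p., for all $n\le T$,

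$$|\hat\phi-\phi|\le C\Big(\sqrt{\frac{\phi L}{Z+L}}+\frac L{Z+L}\Big),\qquad\Big|\frac Qn-p\Big|\le C\Big(\sqrt{\frac{pL}n}+\frac Ln\Big).$$

The first inequality is trivial when $Z\le L$. On success, $Q/n\le(Z+L)/g$ and $Q/n\le C(p+L/g)$. Therefore

$$|\hat f-\bar f|\le\frac Qn|\hat\phi-\phi|+\phi\Big|\frac Qn-p\Big|\le C\Big(\sqrt{\frac{p\phi L}g}+\frac Lg\Big).$$

*Part 3.* Put $p_i=\mathbb P(i\in S,\,a=0)\ge x_i/\bar W$. The MNL formula gives $\mathbb P(a=i)=v_ip_i$. By Part 2, the denominator of $\hat v_i$ has error at most $Cp_i(\sqrt{\zeta_i}+\zeta_i)$. The numerator has error at most $Cp_i(\sqrt{v_i\zeta_i}+\zeta_i)$.

If $\zeta_i$ is below a small constant, the denominator is at least $p_i/2$, and the claim follows from $v_i\le\sqrt{v_i}$. Otherwise it follows from clipping. $\square$

## B Proof of Theorem 5.1

In this appendix, the constants $C$ in error bounds do not depend on $C_1$. Those in bounds on regret or duration may.

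### B.1 Tools

**Lemma B.1 (Rounding)** *Given $x\in[0,1]^N$, one can efficiently draw a set $S$ such that $\mathbb P(i\in S)=x_i$, the size $|S|$ is $\sum_ix_i$ rounded up or down, and $|\sigma(S)-\sigma(x)|\le1$.*

*Proof.* Sort the products by decreasing $\sigma_i$, and place intervals of lengths $x_i$ end to end. Select the intervals that meet a uniformly shifted copy of $\mathbb Z$. The number selected from each prefix is its mean rounded up or down. Summation by parts gives the last claim. $\square$

Define the *score* $y_i=(r_i-R^*)v_i$ and the affine function

$$\Gamma(x)=D(x)\big(R^*-R(x)\big)=(B+u)R^*-\sum_{i\in[N]}x_iy_i.$$

It is nonnegative on assortments. By rounding, it is nonnegative on all $x\in[0,1]^N$ with $\sum_ix_i\le K$. Deleting the coordinates with $y_i<0$ shows that $\sum_ix_iy_i^+\le(B+u)R^*\le2b$. Since $|y_i|=2y_i^+-y_i$,

$$\sum_{i\in[N]}x_i|y_i|\le2b+\Gamma(x).\tag{4}$$

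**Lemma B.2 (Center)** *A nonempty polytope $\mathcal A\subseteq\mathcal P$ contains an efficiently computable point $x^\circ$ with the following property. Put $m_i=\min\{x_i^\circ,1-x^\circ_i\}$ and $M=\sum_im_i$. For every $x\in\mathcal A$, the numbers $\delta_i=|x_i-x_i^\circ|$ vanish where $m_i=0$, and, with $0/0=0$,*

$$\sum_i\delta_i/m_i\le CN,\qquad\sum_i\delta_i\le CM,\qquad\sum_ix_i/x_i^\circ\le CN.$$

*Proof.* If $\min\{x_i,1-x_i\}$ vanishes on $\mathcal A$, then $x_i$ is constant there, by convexity. If this holds for all $i$, then $\mathcal A$ is a single point and we are done.

Otherwise, list the concave functions $\min\{x_i,1-x_i\}$ that do not vanish identically, together with $N$ copies of their sum. Call them $f_1,\dots,f_J$, where $J\le2N$. Let $x^\dagger$ maximize $\sum_j\log f_j$ over $\mathcal A$. Concavity and first-order optimality give $\sum_jf_j(x')/f_j(x^\dagger)\le J$ for all $x'\in\mathcal A$.

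Let $x^\circ$ be any point whose objective is within 1 of the maximum. The ratios $t_j=f_j(x^\circ)/f_j(x^\dagger)$ satisfy $\sum_j(t_j-1-\log t_j)\le1$. All summands are nonnegative, so $t_j\ge e^{-2}$. Hence

$$\sum_jf_j(x')/f_j(x^\circ)\le2e^2N\qquad(x'\in\mathcal A).$$

Take $x'=(x+x^\circ)/2$, for which $\min\{x_i',1-x_i'\}\ge\delta_i/2$. This proves the first two bounds. The third follows from $x_i/x_i^\circ\le1+\delta_i/m_i$. $\square$

An *epoch* offers a set $S$ until the first rejection. Its length $Y$ is geometric, with $\mathbb EY=W(S)$ and $\mathbb EY^p\le p!\,W(S)^p$. Since $W/D\le\min\{1,3K/B\}\le3\lambda$, its expected regret is

$$W(S)\Gamma(S)/D(S)\le\min\{\lambda W(S),\ 3\lambda\Gamma(S)\}.\tag{5}$$

We use the following form of Bernstein's inequality [Boucheron et al., 2013, Theorem 2.10]. Suppose $\mathbb E|X|^p\le p!\,a^pm^{1-p}$ for all integers $p\ge2$. Then the average of $n$ independent copies of $X$ differs from $\mathbb EX$, w.h.p., by at most

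$$Ca\big(\sqrt{L/(nm)}+L/(nm)\big).\tag{6}$$

### B.2 The group probe and the initialization

**Lemma B.3** *Let $s\le k$ be a positive integer, let $\eta\in(0,1]$, and let $I$ be a set of products with $v_i\le1/s$. Using only rejections, one can w.h.p. estimate every $v_i$, $i\in I$, within $c_0\eta/s$, and $u$ within $c_0\eta$. The expected regret is at most $C\lambda NsL/\eta^2$.*

*Proof.* Split $I$ into at most $2N/s$ groups of size at most $s$. For each group, run $\lceil C_1s^2L/\eta^2\rceil$ epochs, each with an independent uniformly random subset $S$ of the group. Then $W(S)\le3$, and for each $i$ in the group,

$$\mathbb E\big[2\big(2\,\mathbb I(i\in S)-1\big)Y\big]=v_i.$$

Estimate $1+u$ from $\lceil C_1L/\eta^2\rceil$ epochs with the empty set. Now apply (5), and (6) with $m=1$. $\square$

The initialization runs through $s=1,2,4,\dots$, with $s\le k$. It maintains a set $I_s$ of products with $v_i\le1/s$, starting from $I_1=[N]$, and stops when this set is empty.

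At scale $s$, group $I_s$ as above, let $\pi$ be uniform over the groups, and call $\mathrm{LISTEN}(\pi,C_1NL,NkL)$. In Lemma 4.1 we have $\zeta_i\le6/(C_1s)$ for $i\in I_s\cup\{0d\}$. So success gives the accuracies of Lemma B.3 with $\eta=1$. On a timeout, we obtain them from Lemma B.3 at cost $C\lambda NkL$.

If $2s\le k$ and the estimate of $v_i$ is at most $3/(8s)$, then $v_i\le1/(2s)$, and we move $i$ to $I_{2s}$. Otherwise we set $\sigma_i=1/s$ and keep the estimate as $\check v_i$. In that case $v_i>1/(4s)$ or $1/s<2/k$. This proves (1).

### B.3 One stage

We prove the following invariant by induction. At the start of stage $\epsilon$,

$$\text{some optimal point is active,}\qquad R^*-R(x)\le\lambda\epsilon\ \text{ for all active }x,\qquad|z-R^*|\le\lambda\epsilon.\tag{7}$$

It holds for $\epsilon=1$. Assume it holds for $\epsilon$, fix $h$, and put $\eta=\epsilon h$.

By (1), every $x\in\mathcal P$ satisfies $1+\sigma(x)\le1+4V(x)+2b\le4D(x)$. Hence $|\check D(x)-D(x)|\le4c_0D(x)$. Also, $h>1$ implies $b=B$. So for $x\in\mathcal A_h$ and any rounding $S$ of $x$,

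$$\min\{D(x),D(S)\}\ge Bh/8,\qquad D(x)\le3Bh,\qquad W(S)\le4bh,\qquad\Gamma(x)\le3b\eta.\tag{8}$$

By (4) and (7), we have $\sum_{i\in[N]}x_i|\rho_i|v_i\le2b+3b\eta+\lambda\epsilon V(x)\le2b+4b\eta$. With (1), this gives

$$\sum_{i\in[N]_+}x_i|\rho_i|\sigma_i\le16b(1+\eta).\tag{9}$$

We claim that every branch of Step 1 achieves, w.h.p.,

$$|\hat\Lambda_h(x)-\Lambda(x)|\le32c_0b\eta\qquad\text{for all }x\in\mathcal A_h.\tag{10}$$

*The case $\eta\ge1$.* The claim follows from (1) and (9).

*Successful listening.* Here $\zeta_i=4b\eta^2/(C_1Nx_i^\circ)$, so Lemma B.2 gives $\sum_{i\in[N]_+}x_i\zeta_i\le Cb\eta^2/C_1$. Coordinates with $x_i^\circ=0$ vanish on $\mathcal A_h$ and play no role. By Lemma 4.1, Cauchy–Schwarz and (9), the error is at most

$$C\Big(\sqrt{b\textstyle\sum_ix_i\zeta_i}+\sum_ix_i\zeta_i\Big)\le Cb\eta/\sqrt{C_1}.$$

*The group probe.* Apply Lemma B.3 to each set $\{i\in[N]:\sigma_i=1/s\}$. Each $v_i$ is estimated within $c_0\eta\sigma_i$, and (9) gives the claim. The expected regret is at most $C\lambda NkL/\eta^2=C\lambda\epsilon\,t_{\rm grp}$.

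The remaining branch is treated in B.4. Given (10), we obtain from (7) and (8) that

$$|\hat R_h(x)-R(x)|\le\frac{2|\hat\Lambda_h(x)-\Lambda(x)|}{D(x)}+8c_0|R(x)-z|\le528c_0\lambda\epsilon\le\frac{\lambda\epsilon}8.$$

Thus $|z'-R^*|\le\lambda\epsilon/8$. Active optimal points survive Step 3, and all survivors are $\lambda\epsilon/2$-optimal. This proves (7) for $\epsilon/2$.

### B.4 The exchange and calibration probes

Let $x^\circ,m,M$ be given by Lemma B.2, and put $n=\lceil C_1NKL/\epsilon^2\rceil$. The exchange probe first runs $n$ epochs with independent roundings of $x^\circ$. By (6) and (8), their mean length $\hat W^\circ$ estimates $W(x^\circ)$ within $Cb\eta/\sqrt{C_1}$.

If $M=0$, then $\mathcal A_h=\{x^\circ\}$ and the probe ends. We then omit all terms below that involve $m$ or $\hat w$. Otherwise, put

$$\bar v=V(m)/M,\qquad w_i=v_i-\bar v,\qquad\kappa=\min\{1,M\},\qquad m'=m/\kappa.$$

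Let $\chi_i=1$ if $x_i^\circ\le1/2$, and let $\chi_i=-1$ otherwise. Write $x^\circ_i=x_i^0+\chi_im_i$, where $x^0\in\{0,1\}^N$, and set $x_i'=x_i^0+\chi_im_i'$. We claim that

$$x'\in\mathcal P,\qquad m_i'\le1/2,\qquad\sigma(x')\le bh+1,\qquad\Gamma(x')\le\Gamma(x^\circ)/\kappa.\tag{11}$$

If $M\ge1$, then $x'=x^\circ$ and this is clear. If $M<1$, the integer $\sum_i\chi_im_i$ must be zero. Hence $x^0\in\mathcal P$ and $m_i\le M/2$, which gives the first two claims. The others follow from $\|x'-x^\circ\|_1\le1$ and $x^\circ=\kappa x'+(1-\kappa)x^0$.

**Trials.** We perform $n$ independent trials. Each draws a rounding $U$ of the vector $m$, which is nonempty with probability $\kappa$. If $U$ is empty, the trial uses no rounds. Otherwise, draw independent fair bits $\xi_i\in\{0,1\}$, and run one epoch with a rounding of

$$\tilde x=x'+\frac14\sum_{i\in U}\xi_i\chi_i\Big(e_i-\frac mM\Big),$$

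where $e_i$ is the $i$th unit vector.

This point lies in $\mathcal P$. Its coordinates sum to $K$, and $|U|m_j/M\le2m_j'$. So coordinate $j$ moves toward its nearest endpoint by at most $m_j'/2$, and away from it by at most $1/4+m_j'/2\le1/2$. Moreover,

$$\sigma(\tilde x)\le\sigma(x')+\tfrac14\sigma(U)+\tfrac12\sigma(m')\le\tfrac74(bh+1).$$

Hence every offered set has $W\le7bh$.

**Cost.** Conditionally on $U\ne\emptyset$, the mean of $\tilde x$ is $x'+\omega$, where

$$\omega=\frac18\sum_im_i'\chi_i\Big(e_i-\frac mM\Big),\qquad|\omega_j|\le m_j'/4.$$

Thus $x'-\omega\in\mathcal P$. Since $\Gamma$ is affine and nonnegative on $\mathcal P$, we get $\Gamma(x'+\omega)\le2\Gamma(x')$. By (5), (8) and (11), a trial has expected regret at most $18\lambda b\eta$. The whole exchange probe therefore costs at most $C\lambda b\eta n\le C\lambda\epsilon\,t_{\rm ex}$.

**Accuracy.** Let $Y$ be the length of a trial's epoch. For $m_i>0$, define

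$$X_i=8\chi_i(2\xi_i-1)\,\mathbb I(i\in U)\,Y/m_i.$$

For nonempty $U$ we have $\mathbb E[Y\mid U,\xi]=W(\tilde x)$. Since $\mathbb E[(2\xi_i-1)\xi_j]=\frac12\mathbb I(i=j)$, it follows that $\mathbb EX_i=w_i$. Also, $\mathbb E|X_i|^p\le p!\,(56bh)^pm_i^{1-p}$.

Let $\hat w_i$ be the average of $X_i$ over the trials, with $\hat w_i=0$ if $m_i=0$. By (6) and Cauchy–Schwarz, w.h.p.,

$$\sum_i\delta_i|\hat w_i-w_i|\le Cbh\Big(\sqrt{\frac{NKL}n}+\frac{NL}n\Big)\le\frac{Cb\eta}{\sqrt{C_1}}\tag{12}$$

for all $\delta\ge0$ with $\sum_i\delta_i\le2K$ and $\sum_i\delta_i/m_i\le CN$. This includes $\delta=m$, and $\delta=|x-x^\circ|$ for every $x\in\mathcal A_h$.

**Calibration.** For $\gamma\in[0,1]^{[N]_+}$, put $\Phi(\gamma)=\sum_{i\in[N]_+}\gamma_ix_i^\circ v_i$. We need three values:

$$\Phi_1=\Phi(\rho^+),\qquad\Phi_2=\Phi(\rho^-),\qquad\Phi_3=M\bar v.$$

The last corresponds to $\gamma_i=m_i/x_i^\circ$ and $\gamma_{0d}=0$. Whether or not the second listening call succeeds, we will obtain, w.h.p.,

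$$|\hat\Phi_j-\Phi_j|\le Cb\eta/\sqrt{C_1}\qquad(j=1,2,3).\tag{13}$$

Suppose first that it succeeds. For a rounding $S$ of $x^\circ$, define

$$\hat W(S)=\hat W^\circ+\sum_{i\in[N]}\big(\mathbb I(i\in S)-x_i^\circ\big)\hat w_i,$$

clipped to $[0,4bh]$. Because $|S|=K$, the same formula with exact values gives $W(S)$. Since $\mathbb E|\mathbb I(i\in S)-x_i^\circ|\le2m_i$, (12) yields $\mathbb E_{S\sim\pi}|\hat W(S)-W(S)|\le Cb\eta/\sqrt{C_1}$.

With $\gamma_0=0$, we have $\Phi(\gamma)=\mathbb E[\gamma_aW(S)]$. Apply Lemma 4.1 to $f(S,a)=\gamma_a\hat W(S)/(4bh)$, which is fixed before the call. The estimate $4bh\hat f$ satisfies (13).

If the call times out, we run the calibration probe. For each of the three vectors $\gamma$, put $x''_i=\gamma_ix_i^\circ/(bh)$. Then $\sigma(x'')\le1$ and $\sum_ix_i''\le K$, so the roundings of $x''$ are feasible and have $W\le4$. Run $\lceil C_1L/\epsilon^2\rceil$ epochs with such roundings, and equally many with the empty set. This estimates $V(x'')$ and $u$ within $C\epsilon/\sqrt{C_1}$. Since $\Phi(\gamma)=bhV(x'')+\gamma_{0d}u$, we obtain (13). The expected regret is at most $C\lambda L/\epsilon^2=C\lambda\epsilon\cdot L/\epsilon^3$.

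Finally, we set

$$\hat\Lambda_h(x)=\hat\Phi_1-\hat\Phi_2+\sum_{i\in[N]}\rho_i(x_i-x_i^\circ)\big(\hat w_i+\hat\Phi_3/M\big).\tag{14}$$

With exact values, the right side equals $\Lambda(x)$. By (12), (13) and $\|x-x^\circ\|_1\le CM$, its error is at most $Cb\eta/\sqrt{C_1}$. This proves (10) for large $C_1$.

### B.5 Summing the regret

Give each listening call the level $\epsilon$ of its stage, with $\epsilon=1$ during initialization. By (8), a listening round has conditional expected regret at most $8\Gamma(x^\circ)/(Bh)\le24\lambda\epsilon$. During initialization it has regret at most $\lambda$. We have also shown that each probe costs at most $C\lambda\epsilon$ times the length of the call that timed out before it.

These bounds hold conditionally on the past, provided that the high-probability conclusions of all earlier steps hold. At most $T$ calls and probes start within the horizon, so some conclusion fails with probability at most $1/T$. Therefore

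$$\mathrm{Reg}_\theta(T)\le C\lambda(1+\Xi),$$

where $\Xi$ is any deterministic bound on $\sum_{\text{calls}}\epsilon\cdot(\text{length within the horizon})$ that is valid when nothing fails.

Consider the first call for a pair $(\epsilon,h)$. By Lemma 4.1 and the time limit, its length is at most $CLt^*$, where

$$t^*=\min\Big\{T,\ \tau\Big(\frac N{h\epsilon^2}\Big),\ \frac{NKbh}{\epsilon^2},\ \frac{Nk}{h^2\epsilon^3}\Big\}.$$

The initialization calls obey the same bound with $\epsilon=h=1$.

If $t^*>1$, put $t=\lceil t^*\rceil-1\in[t^*/2,t^*)$. The inequalities $t<t^*$ and $\epsilon h\le1$ give $\epsilon\le\alpha(t)$. Hence $\epsilon t^*\le2\mathcal R(T)/\lambda$. If $t^*\le1$, the same bound follows from $\beta(1)=1$.

Similarly, the second call has length at most $CL\min\{T,\tau(\epsilon^{-2}),\epsilon^{-3}\}$. The same argument applies with $\beta$ in place of $\alpha$.

There are $O(L^2)$ calls with $\epsilon\ge1/T$, and all other calls contribute at most 1 in total. This proves the first bound of the theorem.

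For (2), use $\tau(g)\le d+2g/q$ for $g\ge1$. The initialization contributes at most $C(d+NL/q)\log2K$. We have $\sum_h1/h\le3$, and the number of values of $h$ is $O(\log2K)=O(N)$. So the calls of stage $\epsilon$ have total length at most

$$C\min\{T,\ d\log2K+NL/(q\epsilon^2)\}.$$

Multiplying by $\epsilon$ and summing over dyadic $\epsilon$ gives $C\big(d\log2K+\sqrt{NTL/q}\big)$. $\square$

## C Proof of Theorem 5.2

Fix $t\le T$, and put $q=F(t)$, $G=tq$ and $\ell=\lceil K/2\rceil$. It suffices to force regret $c\lambda t\alpha(t)$, and separately $c\lambda t\beta(t)$, in the first $t$ rounds.

At the end of each round $s$, we give the seller $d_s$ and the rejection indicator. We also reveal $a_s$ if $d_s\le\min\{t,\mu\}$. This includes everything observable by round $t$ in the original model. The Kullback–Leibler divergence contributed by a round is then at most

$$\mathrm{KL}(\text{rejection indicator})+q\,\mathrm{KL}(\text{choice}).\tag{15}$$

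We use the following standard criterion. If a set with revenue $z$ consists of the $K$ products with the largest values of $(r_i-z)v_i$, all positive, then it is optimal. Indeed, every feasible $S$ then satisfies $\sum_{i\in S}(r_i-z)v_i\le(B+u)z$.

### C.1 The term $\alpha$

Let $\epsilon=\alpha(t)$, and let $h$ attain the maximum in its definition. Put $\eta=c_2\epsilon h$ for a small constant $c_2\le1/12$. Set $u=1$ and $\nu=1/(2k)$, so that $K\nu=b/2$. Define $z$ by

$$(1-z)\nu(2K-\ell)=(B+1)z.$$

Then $z\le3/7$.

There are $K-\ell$ *anchors*, each with attraction $h/k$ and revenue $z+(1-z)/h$. All other products are *candidates*, with revenue 1. An instance is indexed by a set $J$ of $\ell-1$ or $\ell$ candidates. These have attraction $\nu(1+\eta)$, and the other candidates have attraction $\nu$. The anchors are worth showing, but they make rejections rare.

**The optimum.** Let $S^\circ$ consist of the anchors and $\ell$ candidates that include $J$. Its revenue $z'$ satisfies

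$$z'-z=(1-z)\nu\eta|J|/D(S^\circ)\in[0,\eta/2],$$

so $z'\le1/2$. If $K\ge2$, then $D(S^\circ)\ge\ell h/(2k)$. An anchor's value of $(r_i-z')v_i$ is therefore at least $2(1-z)\nu(1-\eta)$, which exceeds that of every candidate. Hence $S^\circ$ is optimal.

For $|J|=\ell$, it follows that $\Gamma(S)\ge\nu\eta|J\setminus S|/2$. Since $D(S)\le3Bh$,

$$R^*-R(S)\ge\frac{\lambda\eta}{24h}\cdot\frac{|J\setminus S|}\ell.\tag{16}$$

Call $S$ *light* if it contains $j<(K-\ell)/2$ anchors. In that case $K\ge2$ and $K-\ell\ge K/3$. Using $R^*\ge z$, we obtain in every instance

$$\Gamma(S)\ge(1-z)\nu\big[(2K-\ell)-(K+j+\eta K)\big]\ge b/42.$$

Because $D\le B+W$, every light set satisfies

$$R^*-R(S)\ge c\lambda\min\{1,b/W(S)\}.\tag{17}$$

Every other set has $W(S)\ge bh/6$. This also holds for $K=1$, where $b=h=1$.

**Information.** Fix $J$ with $|J|=\ell-1$, and write $W=W(S)\ge2$ in that instance. Add to $J$ a candidate $i\in S\setminus J$. The divergence of the rejection indicator is at most $2\nu^2\eta^2/W^3$, by the $\chi^2$ bound. The divergence of the choice is

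$$\log\Big(1+\frac{\nu\eta}W\Big)-\frac\nu W\log(1+\eta)\le\frac{\nu\eta^2}{2W}.$$

There are at most $\min\{W,b\}/\nu$ candidates in $S$. So the sum of (15) over all candidates $i\notin J$ is at most

$$\eta^2\min\{1,b/W\}\Big(q+\frac1{kW^2}\Big).$$

For a light set, this is at most $C\eta^2(q+1/k)(R^*-R(S))/\lambda$, by (17). For any other set, it is at most $C\eta^2\big(q/h+1/(Kbh^3)\big)$.

We may assume that the regret in every instance is at most $\lambda t\epsilon$, since otherwise we are done. Let $\mathbb P_J$ be the law of the observations in instance $J$. The chain rule and the definition of $\alpha$ give

$$\sum_{i\notin J}\mathrm{KL}(\mathbb P_J\|\mathbb P_{J\cup\{i\}})\le Cc_2^2\epsilon^2h^2\Big(\frac Gh+\frac t{Kbh^3}+G\epsilon+\frac{t\epsilon}k\Big)\le4Cc_2^2N.$$

**Averaging.** There are $N-K+1\ge3N/4\ge3K$ candidates outside $J$. Under $\mathbb P_J$, a uniformly chosen one, $i$, is shown in an expected fraction at most $1/3$ of the rounds. For small $c_2$, Pinsker's and Jensen's inequalities show that the corresponding fraction under $\mathbb P_{J\cup\{i\}}$ is at most $2/3$.

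Now choose $J$ uniformly. Then $J\cup\{i\}$ is a uniform $\ell$-set of candidates, and $i$ is uniform within it. By (16), the average regret is at least $\lambda\eta t/(72h)=c_2\lambda t\alpha(t)/72$.

### C.2 The term $\beta$

Put $\eta=c_3\beta(t)$ for a small constant $c_3\le1/10$, and put $\nu=1/(20k)$. Define $z$ by $(1-z)\nu(2K-\ell)=(B+\frac12)z$, so that $z\le3/40$. We use two instances, indexed by $\pm$, with $u=\frac12\mp(2\ell-K)\nu\eta$ and the following products.

| Type | Number | Revenue | Attraction |
|---|---|---|---|
| Anchor | $K-\ell$ | $1$ | $\nu(2\mp\eta)$ |
| 1 | $\ell$ | $1$ | $\nu(1\pm\eta)$ |
| 2 | $\ell$ | $(1+z)/2$ | $\nu(2\pm\eta)$ |

All other products have attraction zero.

**Regret.** At $\eta=0$, the optimal revenue is $z$. Each $R(S)$ depends on at most $2K$ attraction parameters and is $1/B$-Lipschitz in each. Hence $|R_\pm^*-z|\le\eta/10$. The scores of types 1 and 2 satisfy

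$$y_1-y_2=\nu\big(\pm(1-z)\eta/2+R^*_\pm-z\big),$$

so $\pm(y_1-y_2)\ge\nu\eta/3$. Both scores lie in $[0.7\nu,1.2\nu]$, and each anchor has score at least $1.7\nu$. The optimum therefore consists of the anchors together with type 1 in instance $+$, or type 2 in instance $-$.

Suppose $S$ omits $j$ anchors, contains $n_1$ and $n_2$ products of the two types, and has $e$ slots that are empty or hold products of attraction zero. Then $n_1+n_2=\ell+j-e$. Comparing every score with the $K$th largest gives

$$\Gamma_+(S)\ge\frac{\nu(j+e)}2+\frac{\nu\eta n_2}3,\qquad\Gamma_-(S)\ge\frac{\nu(j+e)}2+\frac{\nu\eta n_1}3.$$

Write $\Delta_\pm(S)=R_\pm^*-R_\pm(S)$. Since $D\le3B$ and $\nu/B=\lambda/(20K)$,

$$\Delta_+(S)+\Delta_-(S)\ge c\lambda\eta,\qquad\Delta_+(S)\ge c\lambda(j+e)/K.\tag{18}$$

**Information.** Corresponding attraction parameters differ by factors $1+O(\eta)$. Hence the divergence of the choice is at most $C\eta^2$, and $|W_+-W_-|\le C\eta W_+$. By construction, we also have

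$$W_+-W_-=2\nu\eta(2j-e).$$

As $u\ge0.4$, the divergence of the rejection indicator is at most $C(W_+-W_-)^2/W_+^3$. If $j+e\ge K/2$, this is at most $C\eta^2$. Otherwise $W_+\ge K\nu/2$, and multiplying the two bounds on $|W_+-W_-|$ shows that it is at most $C\eta^2\nu(j+e)/W_+^2$. In both cases it is at most

$$C\eta^2(j+e)/K\le C\eta^2\Delta_+(S)/\lambda.$$

We may assume that the regret in instance $+$ is at most $\lambda t\beta(t)$. Then

$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le Cc_3^2\beta(t)^2\big(G+t\beta(t)\big)\le2Cc_3^2.$$

For small $c_3$, the total variation distance is at most $1/2$. Sum the first inequality in (18) over the rounds and integrate against $\min\{\mathbb P_+,\mathbb P_-\}$. The two regrets add up to at least $c\lambda\eta t/2$, which completes the proof. $\square$

## D Proof of Theorem 5.3

**The policy.** Fix a partition of $[N]$ into $\lceil N/K\rceil$ feasible sets. To *explore* is to offer a uniformly random part.

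Put $t_j=2^j(\mu+1)$, and let block $j$ consist of the rounds in $(t_j,t_{j+1}]$. The policy explores until round $t_2$. For $j\ge2$, let $Q_j$ be the number of browsing customers in the first $t_{j-1}$ rounds. Let $Z_j$ be the number of them with delay at most $\mu$. Both numbers are known by round $t_j$.

If $Z_j<C_2L$, where $C_2$ is a large constant, the policy explores throughout block $j$. Otherwise it runs a fresh copy of LOP in that block, with parameter $\theta_j=Z_j/Q_j$ and horizon $t_j$.

**Preliminaries.** Write $R^*=R_\psi^*$. Let $p_s$ and $\Delta_s$ be the browsing probability and the expected regret in round $s$, given the past. For every feasible $S$,

$$R_\psi(S)\le\frac{\psi V(S)}{1+\psi V(S)}\le2\lambda\frac{V(S)}{1+V(S)}.$$

The browsing probability of $S$ is at least $V(S)/(1+V(S))$, so

$$R^*\le\Delta_s+2\lambda p_s.\tag{19}$$

The function $V/(1+V)$ is increasing and subadditive. Hence exploring rounds also satisfy $p_s\ge KR^*/(4\lambda N)$.

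The censoring indicators of successive browsing customers are i.i.d. Bernstein's inequality and the martingale Chernoff bound give, w.h.p., for every $j\ge2$ with $t_j<T$,

$$|Z_j-\psi Q_j|\le C\big(\sqrt{\psi Q_jL}+L\big),\qquad\sum_{s\le t_{j-1}}p_s\le2Q_j+CL.\tag{20}$$

This event is determined before block $j$ begins. Blocks for which it fails contribute $O(\lambda)$ to the expected regret, so we assume it below.

**Exploring blocks.** These form an initial segment, since $Z_j$ is nondecreasing. If block $j\ge2$ explores, then (20) gives $\sum_{s\le t_{j-1}}p_s\le CL/\psi$. Therefore

$$t_{j+1}R^*=4t_{j-1}R^*\le C\lambda NL/(K\psi).$$

In total, exploration costs at most $C\lambda(\mu+NL/\psi)$.

**Other blocks.** For large $C_2$, (20) gives $\psi Q_j\ge C_2L/2$ and

$$\zeta:=|\theta_j/\psi-1|\le C\sqrt{L/(\psi Q_j)}\le1/16.$$

The value $R_{\theta_j}(S)$ lies between $R_\psi(S)$ and $(\theta_j/\psi)R_\psi(S)$. So the regret of block $j$ for $\psi$ exceeds its regret for $\theta_j$ by at most $2\zeta t_jR^*$.

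Block $j-2$ has length $t_j/4$ and ends at round $t_{j-1}$. By (19) and (20), the excess is at most

$$8\zeta\sum_{s\in\text{block }j-2}(\Delta_s+2\lambda p_s)\le\frac12\sum_{s\in\text{block }j-2}\Delta_s+C\lambda\sqrt{t_jL/\psi}.$$

By (2), with $d=\mu$ and $q=\psi$, the conditional expected regret of the block for $\theta_j$ is at most

$$C\lambda\Big(\sqrt{Nt_jL/\psi}+(\mu+NL/\psi)\log2K\Big).$$

Sum over the $O(L)$ blocks and take expectations. The square-root terms form geometric series. The terms involving $\Delta_s$ add up to at most $\frac12\mathrm{Reg}_\psi(T)$, which we move to the left side. This gives the stated bound. $\square$
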